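# Admissible Equivariant Estimation of Normal Mean Vectors with Unrelated Unknown Covariance Matrices: At Most Three Populations at a Time

Claude

*Autonomous unpublished manuscript*

The mean vectors of $k$ independent normal populations are to be estimated under the sum of the invariant quadratic losses. Each covariance matrix is either an unknown multiple of the identity, or completely unknown with a nonsingular Wishart estimate. We study estimators that are equivariant under a separate change of scale in each population of the first kind, and of linear coordinates in each multivariate population of the second kind. Join two populations when the estimate for one uses the data of the other. We determine exactly which graphs arise from equivariant estimators that are admissible among all estimators. In particular, every equivariant estimator that connects four or more populations is inadmissible. For three populations of the first kind with enough degrees of freedom, we give a closed-form admissible minimax estimator that connects all three. When all covariance matrices are completely unknown and the total dimension is at least three, an equivariant admissible minimax estimator can exist only for three univariate populations. It does exist there if each has at least six degrees of freedom.

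*AMS subject classifications:* primary 62C15; secondary 62C20, 62H12.

*Key words and phrases:* admissibility, equivariance, minimax estimator, nuisance parameter, Stein effect, Lie bracket.

## 1. INTRODUCTION

Consider $k$ independent populations, the $i$th of which supplies a vector $X_i\sim N_{p_i}(\mu_i,\Sigma_i)$ and an independent statistic $S_i$. All parameters are unknown, and those of different populations are unrelated. Each population is of one of two kinds.

* It is *spherical* if $\Sigma_i=\sigma_i^2I$ and $S_i\sim\sigma_i^2\chi^2_{n_i}$, $n_i\ge1$. Univariate populations are counted as spherical.
* It is *unrestricted* if $p_i\ge2$, $\Sigma_i$ is any positive definite matrix, and $S_i\sim W_{p_i}(n_i,\Sigma_i)$, $n_i\ge p_i$.

Put $p=\sum p_i$ and $F_i=X_i'S_i^{-1}X_i$. An estimator $\delta=(\delta_1,\dots,\delta_k)$ is judged by the loss

$$\sum_{i=1}^k(\delta_i-\mu_i)'\Sigma_i^{-1}(\delta_i-\mu_i).\tag{1.1}$$

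The estimator $X=(X_1,\dots,X_k)$ is minimax, with constant risk $p$.

For one population and $p\ge3$, James and Stein [9] improved on $X$, and Lin and Tsai [11] studied generalized Bayes improvements. Berger and Bock [2] combined univariate populations with unequal unknown variances. Krishnamoorthy and Sarkar [10] treated any collection of univariate and unrestricted populations. They showed that, for $p\ge3$ and suitable bounded nondecreasing $\phi$, the estimator

$$\Big[1-\phi(F_1,\dots,F_k)\Big/\sum_jF_j\Big]X\tag{1.2}$$

dominates $X$. An attraction of (1.2) is that it does not depend on the units in which the separate populations are measured. Precisely, it is *equivariant*:

$$\delta_i\big((A_jX_j,A_jS_jA_j')_{j\le k}\big)=A_i\,\delta_i\big((X_j,S_j)_{j\le k}\big).\tag{1.3}$$

Here $A_j$ is any positive number for a spherical population and any nonsingular matrix for an unrestricted one.

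Can an equivariant estimator combine the populations and leave no room for further improvement? Admissibility in the presence of nuisance parameters is a question going back to [9]. For one spherical population, Maruyama and Strawderman proved the admissibility of certain shrinkage estimators, first within the equivariant class [12] and then among all estimators [13, 14]. Some of their estimators are minimax. We know of no corresponding published result for several unrelated scales. Throughout this paper, *admissible* means admissible among all estimators.

Say that $\delta_i$ *uses* population $j\ne i$ if it is not almost everywhere equal to a function of the data of the populations other than $j$. Let $\Gamma(\delta)$ be the graph on $\{1,\dots,k\}$ that joins $i$ and $j$ when $\delta_i$ uses $j$ or $\delta_j$ uses $i$. Theorems 2.1 and 2.2 give the following answer for all the dimensions and degrees of freedom allowed above.

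> A graph equals $\Gamma(\delta)$ for some admissible equivariant $\delta$ if and only if all unrestricted populations are isolated and the graph has at least $k-2$ connected components.

Thus the edges must lie in one triangle or form two disjoint pairs. With four or more spherical populations, even the usual hierarchical Bayes estimators are inadmissible (Remark 2.2), in contrast to [13, 14].

Theorem 2.3 shows that three spherical populations can be combined admissibly while dominating $X$, provided $n_i+p_i\ge7(p-2)$. Theorem 2.4 returns to the model of [10] with $p\ge3$. There, unless $k=p=3$, every admissible minimax estimator must depend on the units or coordinates.

The cause is a second Stein effect, which takes place among the logarithms of the nuisance scales. That nuisance parameters can spoil an invariant or generalized Bayes procedure is known from Portnoy and Stein [15] and Berger [1]; see also Brown [5]. Our method represents each first-order change of risk as the divergence of a vector field, by the identities of Stein [19] and Haff [7]. It then uses commutators, as in Hörmander [8], to reach directions that are not directly available. The admissibility proofs use the method of Blyth [3], in the spirit of [6, 13].

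We do not estimate the size of the improvements, and we do not treat the noninvariant loss that is also considered in [10].

## 2. MAIN RESULTS

We begin with notation and two lemmas. For a spherical population put

$$R_i=S_i+\|x_i\|^2,\qquad N_i=n_i+p_i,\qquad u_i=x_i/\sqrt{R_i},\qquad y_i=\tfrac12N_i\log R_i .$$

For an unrestricted one put $R_i=S_i+x_ix_i'$ and $N_i=n_i+1$. In both cases let $w_i=x_i'R_i^{-1}x_i=F_i/(1+F_i)$.

A maximal invariant $v$ consists of the $u_i$ of the spherical populations and the $w_i$ of the unrestricted ones. An equivariant estimator has the form

$$\delta_i=\sqrt{R_i}\,d_i(v)\quad\text{(spherical)},\qquad \delta_i=\phi_i(v)\,x_i\quad\text{(unrestricted)}.$$

The second form holds because the matrices fixing $(x_i,S_i)$ have no common fixed vectors other than the multiples of $x_i$.

Let $\mathcal U$ be the product of the open unit balls of the spaces $\mathbb R^{p_i}$. We regard functions of $v$ as functions of $u\in\mathcal U$ by reading $w_i$ as $\|u_i\|^2$, and we put $d_i=\phi_iu_i$ for unrestricted $i$. The gradient in $u_i$ is $\nabla_i$, and $C$ denotes a positive constant that may change from line to line.

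**LEMMA 2.1.** *Let $\delta$ be equivariant and admissible. There is a real analytic function $\ell$ on $\mathcal U$, depending only on $v$, such that for all $i$ and almost all $u$*

$$N_i+u_i'\nabla_i\ell>0,\qquad d_i=\frac{\nabla_i\ell}{N_i+u_i'\nabla_i\ell}.\tag{2.1}$$

*For $i\ne j$, $\delta_i$ uses population $j$ if and only if $\nabla_i\nabla_j'\ell\not\equiv0$. In particular, this relation is symmetric.*

*Proof.* Put $\theta_i=\Sigma_i^{-1/2}\mu_i$. For unrestricted $i$, $F_i$ is the ratio of $\|\Sigma_i^{-1/2}X_i\|^2$ to an independent $\chi^2_{N_i-p_i}$ variable. Hence $\delta$ has the same risk as the rule $(\sqrt{R_i}\,d_i(u))$ in the problem where all populations are spherical, with $N_i-p_i$ degrees of freedom. Denote this risk by $\rho(\theta,d)$.

No function $\tilde d$ on $\mathcal U$ satisfies $\rho(\cdot,\tilde d)\le\rho(\cdot,d)$ with strict inequality at $\theta=0$. Otherwise, averaging $\tilde d$ over the orthogonal groups of the unrestricted populations would give an estimator that dominates $\delta$ in the original problem.

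Let $q(u)$ be the density of $u$ at $\theta=0$, and let $r_i\sim\chi_{N_i}$ be independent. For a finitely supported measure $\pi$ put

$$m(u)=\int E\exp\Big(\sum_jr_ju_j'\theta_j\Big)\,e^{-\|\theta\|^2/2}\,d\pi(\theta),$$

and let $M_i$ be the same integral with the factor $r_i^2$ inserted. Integration by parts in $r_i$ gives $M_i=N_im+u_i'\nabla_im$. Completing the square shows that $\int\rho(\theta,d)\,d\pi$ equals a constant plus

$$\sum_i\int\|d_i-d_i^\pi\|^2M_i\,q\,du,\qquad d_i^\pi=\nabla_im/M_i.\tag{2.2}$$

Here $d_i^\pi$, $M_i$ and $1/M_i$ are bounded. So each $\rho(\theta,\cdot)$ is continuous, convex and coercive on $L^2(q)$, and infinite outside it. In particular $d\in L^2(q)$.

We now derive a version of Stein's necessary condition [17]. Fix $\epsilon>0$, and put $\Delta_\theta(\tilde d)=\rho(\theta,\tilde d)-\rho(\theta,d)$. The weakly compact sets $\{\Delta_0\le-\epsilon\}$ and $\{\Delta_\theta\le0\}$, $\theta\in\mathbb R^p$, have empty intersection. This remains true if only finitely many points $\theta^1,\dots,\theta^s$ are kept. With $\theta^0=0$, the set

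$$\{t\in\mathbb R^{s+1}:\text{for some }\tilde d,\ t_l\ge\Delta_{\theta^l}(\tilde d)\text{ for all }l\}$$

is closed and convex, contains $0$, and omits $(-\epsilon,0,\dots,0)$. A strictly separating linear form has nonnegative coefficients, and the coefficient of $t_0$ is positive. Dividing by it gives a measure $\pi$, with mass at least one at $0$, for which (2.2) is at most $\epsilon$. Such a measure has $m\ge1$ and $M_i\ge N_i$. We can therefore choose a sequence of these measures along which (2.2) tends to zero and $d^\pi\to d$ almost everywhere.

Since $1-u_i'd_i^\pi=N_im/M_i>0$, we have $u_i'd_i\le1$ almost everywhere. On $E_i=\{u_i'd_i=1\}$ we have $\|d_i-d_i^\pi\|\ge N_im/M_i$, so $\int_{E_i}(m^2/M_i)\,q\,du\to0$. On the other hand, the divergence theorem gives

$$\int_{\mathcal U}\frac{M_i}{m^2}\,du=\int_{\mathcal U}\Big(\frac{N_i}m-u_i'\nabla_i\frac1m\Big)du\le(N_i+p_i)\operatorname{vol}(\mathcal U).$$

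By the Cauchy–Schwarz inequality, $\int_{E_i}q^{1/2}du=0$. Consequently, almost everywhere,

$$\nabla_i\log m=\frac{N_id_i^\pi}{1-u_i'd_i^\pi}\longrightarrow\frac{N_id_i}{1-u_i'd_i},\tag{2.3}$$

and the limit is finite.

The function $\log m$ is convex, so $\log m(u)-\log m(0)\le u'\nabla\log m(u)$. Thus the moment generating functions $m/m(0)$ stay bounded at almost every point of $\mathcal U$. By convexity they stay bounded on compact subsets of $\mathcal U$, and hence on the complex tubes over such subsets. Montel's theorem gives a subsequence that converges, with all derivatives, to an analytic limit. The limit is positive on $\mathcal U$ because $m(u)m(-u)\ge m(0)^2$. Call it $e^\ell$.

By (2.3), $\nabla_i\ell=N_id_i/(1-u_i'd_i)$ almost everywhere, which gives (2.1). For unrestricted $i$, $\nabla_i\ell$ is parallel to $u_i$, so $\ell$ depends on $u_i$ only through $w_i$. Finally, $d_i$ and $\nabla_i\ell$ determine each other when $u_i$ is given. This proves the assertion about use. ∎

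We next describe changes of risk by vector fields on the sample space $\Omega$. The density of the data is proportional to $\nu e^\Lambda$. Here $\nu$ is the product of the factors $S_i^{n_i/2-1}$ (spherical) and $|S_i|^{(n_i-p_i-1)/2}$ (unrestricted), and

$$\Lambda=\sum_i\big(\mu_i'\Sigma_i^{-1}x_i-\tfrac12\operatorname{tr}\Sigma_i^{-1}R_i\big),$$

the trace being read as $R_i/\sigma_i^2$ for a spherical population. For a vector field $W$ put $\operatorname{Div}W=\nu^{-1}\operatorname{div}(\nu W)$. This may be computed in the coordinates $(x,S)$ or $(x,R)$, since the Jacobian between them is one.

Write $a\circ b$ for $2a'b$ in a spherical population and for $ab'+ba'$ in an unrestricted one. Given an estimator $\delta$ and an increment $g=(g_1,\dots,g_k)$, define the fields

$$V_g:\ \dot x_i=g_i,\ \ \dot R_i=\delta_i\circ g_i;\qquad\qquad Q_g:\ \dot x_i=0,\ \ \dot R_i=g_i\circ g_i .$$

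Along $V_g$ we have $\dot S_i=(\delta_i-x_i)\circ g_i$. Also,

$$V_g\Lambda=-\sum_ig_i'\Sigma_i^{-1}(\delta_i-\mu_i),\qquad Q_g\Lambda=-\sum_ig_i'\Sigma_i^{-1}g_i.\tag{2.4}$$

Sizes are measured after moving each point to a standard position. Given $P\in\Omega$, choose a map $(x_i,S_i)\mapsto(A_ix_i+b_i,A_iS_iA_i')$, with $A_i$ as in (1.3), that sends $P$ to $(0,I)$. Use it to transport functions, vector fields and increments, the last by $g_i\mapsto A_ig_i$. A smooth object is *of order $H$* on an open set $\Omega_0$ if, for every $s\ge0$, the derivatives of order $s$ of the transported object at $(0,I)$ are bounded by $C_sH(P)$ for all $P\in\Omega_0$. It is *tame* if it is of order $1$.

These maps commute with products, with $\circ$, with differentiation along fields and with Lie brackets, so orders multiply under these operations. The maps multiply $\nu\,dx\,dS$ by constants, so $\operatorname{Div}$ preserves orders.

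Call a field *attainable* on $\Omega_0$ if it is a finite sum of fields $V_g$ and $a[V_g,V_{\tilde g}]$, where the function $a$ and the increments $g,\tilde g$ are tame. Multiplication by a tame function preserves attainability.

**LEMMA 2.2.** *Let $\delta$ have finite risk, and let $\delta-x$ be tame on $\Omega_0$. Let $\zeta\ge0$ be a tame function on $\Omega$, not identically zero, with support in $\Omega_0$. Then $\delta$ is inadmissible if either of the following holds on $\Omega_0$.*

(a) *There is an attainable field $W_1$ with $W_1\zeta=0$ and $\operatorname{Div}W_1=1$.*

(b) *There are attainable fields $W_1,W_2,W_3$ and a map $z=(z_1,z_2,z_3)$, with components of order $1+\|z\|$, such that $W_l\zeta=0$, $\operatorname{Div}W_l=0$, $W_lz_l=1$, and $W_lz_j=0$ for $j\ne l$.*

*Proof.* Every tame field $W$ on $\Omega$ satisfies $E\operatorname{Div}W=-E(W\Lambda)$. To justify the integration by parts, use cutoffs $\chi(\varrho/s)$, $s\to\infty$, where

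$$\varrho=\log\sum_i\big(\operatorname{tr}S_i+\operatorname{tr}S_i^{-1}+\|x_i\|^2\big).$$

This function has compact sublevel sets, $W\varrho$ and $\operatorname{Div}W$ are bounded, and $W\Lambda$ grows at most polynomially. So by (2.4), whenever $V_g$ and $Q_g$ are tame on $\Omega$, the risk of $\delta+\epsilon g$ minus that of $\delta$ is

$$E\big[2\epsilon\operatorname{Div}V_g+\epsilon^2\operatorname{Div}Q_g\big].\tag{2.5}$$

In case (a) put $H=1$ and $h_1=-1$. In case (b) put $H=(1+\|z\|^2)^{-1/2}$ and $h_l=-z_lH^2$. In the latter case the $z$-derivatives of $h_l$ of order $s$ are $O(H^{s+1})$, and $\sum_lW_lh_l=-(3+\|z\|^2)H^4$. Thus in both cases $h_l$ is of order $H$, and

$$\sum_l\operatorname{Div}(\zeta^4h_lW_l)\le-\zeta^4H^2.\tag{2.6}$$

For any fields $U,\tilde U$ and any function $\psi$,

$$\operatorname{Div}\big(\psi[U,\tilde U]\big)=\operatorname{Div}\Big(\operatorname{Div}(\psi\tilde U)\,U-\operatorname{Div}(\psi U)\,\tilde U\Big).\tag{2.7}$$

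This follows by expanding and using $\operatorname{Div}[U,\tilde U]=U\operatorname{Div}\tilde U-\tilde U\operatorname{Div}U$.

Apply (2.7) to each bracket that occurs in (2.6). Since $\psi V_g=V_{\psi g}$, the left side of (2.6) becomes $\operatorname{Div}V_{g^*}$ for a single increment $g^*$. Only one differentiation enters the formula for $g^*$, so $g^*=\zeta^3\bar g$ with $\bar g$ of order $H$. Extend $g^*$ by zero outside $\Omega_0$. Then $V_{g^*}$ and $Q_{g^*}=\zeta^6Q_{\bar g}$ are tame on $\Omega$, and $|\operatorname{Div}Q_{g^*}|\le C\zeta^4H^2$. With $g=g^*$, expression (2.5) is therefore at most

$$(-2\epsilon+C\epsilon^2)\,E(\zeta^4H^2).$$

For $\epsilon=1/C$ this is negative at every parameter point. ∎

**THEOREM 2.1.** *Let $\delta$ be equivariant and admissible under the loss (1.1). Then:*

(i) *Every unrestricted population $i$ is isolated in $\Gamma(\delta)$, and $\delta_i$ is almost everywhere a constant multiple of $X_i$.*

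(ii) *The graph $\Gamma(\delta)$ has at least $k-2$ components. In particular, no component contains four populations.*

*Proof.* Take the version (2.1) of $\delta$. In the space of $v$, the set on which all $w_i$ and all denominators in (2.1) are positive is open and dense. Let $\mathcal O$ be a small ball, to be chosen, whose closure lies in this set. Put $\Omega_0=\{v\in\mathcal O\}$, and let $\zeta$ be a smooth bump function of $v$ supported in $\mathcal O$. The group in (1.3) moves every point of $\Omega_0$ into a fixed compact set. Hence equivariant objects that are smooth over a neighborhood of $\overline{\mathcal O}$ are tame on $\Omega_0$.

*Edges between spherical populations.* For spherical $i$ and $a\in\mathbb R^{p_i}$, take $g_i=\sqrt{R_i}\,(a+u_i\,a'\nabla_i\ell/N_i)$ and $g_j=0$ for $j\ne i$. By (2.1), $\delta_i'g_i=R_i\,a'\nabla_i\ell/N_i$. So in the coordinates $(u_i,y_i)$ the field $V_g$ is

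$$V_{i,a}=a'\nabla_i+(a'\nabla_i\ell)\,\frac{\partial}{\partial y_i}.\tag{2.8}$$

For two spherical populations $i\ne j$ it follows that

$$[V_{i,a},V_{j,b}]=\big(a'\,\nabla_i\nabla_j'\ell\;b\big)\Big(\frac\partial{\partial y_j}-\frac\partial{\partial y_i}\Big).\tag{2.9}$$

Suppose there are three edges between spherical populations that contain no cycle. By Lemma 2.1 we can choose $a,b$ for each edge so that the analytic coefficient in (2.9) is not identically zero. Choose $\mathcal O$ so that none of the three coefficients vanishes on its closure. The three fields $W_l=\partial/\partial y_j-\partial/\partial y_i$ are then attainable, and they annihilate $\zeta$.

In the coordinates $(u_i,y_i)$, the measure $\nu\,dx\,dS$ depends on $y$ only through the factor $\exp\sum y_i$. Hence $\operatorname{Div}W_l=0$. Since the edges contain no cycle, the $W_l$ are linearly independent, so there are linear forms $z_1,z_2,z_3$ in $y$ dual to them. The group changes these forms only by additive constants, so their derivatives are tame. Lemma 2.2(b) now contradicts admissibility. Thus (ii) will follow from (i).

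*Unrestricted populations.* Let $i$ be unrestricted, and suppose that $\phi_i$ is not almost everywhere constant. We drop the index $i$ from $x,R,w,\phi$. Since $\phi$ is a ratio of analytic functions, its differential is nonzero on an open set. The fields (2.8) move each spherical coordinate of $v$ separately. For unrestricted $j$, the increment $g_j=x_j$ moves only the coordinate $w_j$, at the rate $2w_j(1-\phi_jw_j)>0$. We can therefore choose $\mathcal O$ and a smooth equivariant $g$ with $V_g\phi\ne0$ on $\overline{\mathcal O}$.

Let $e$ be the first unit vector of $\mathbb R^{p_i}$, and put

$$t=\frac{e'x}{\sqrt{w\,e'Re}},\qquad c=\frac{Re}{\sqrt{e'Re}}-\frac{t\,x}{\sqrt w}.$$

Define two fields in population $i$ by

$$K:\ \dot x=\sqrt w\,c,\ \ \dot R=0;\qquad\qquad B:\ \dot x=0,\ \ \dot R=x\circ c/\sqrt w .$$

These objects are equivariant under lower triangular matrices with positive diagonal. Such matrices suffice to move $R$ to $I$, so the objects are tame on $\Omega_0$. Since $x'R^{-1}c=0$, both fields annihilate $w$ and $|R|$. Hence they annihilate $v$ and $|S_i|=|R|(1-w)$.

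Regard $c$ as an increment that vanishes in the other populations. Then $V_c=K/\sqrt w+\phi\sqrt w\,B$. Moreover $V_c\delta_i=\phi c$, $V_c\delta_j=0$ for $j\ne i$, and $V_g\delta_i=\phi g_i+(V_g\phi)x$. Therefore

$$[V_g,V_c]=V_{V_gc-V_cg}+(V_g\phi)\sqrt w\,B .$$

This shows that $B$ is attainable, and then so is $K$.

Direct differentiation gives

$$Kt=1-t^2,\quad Bt=-t^2(1-t^2),\quad \operatorname{Div}K=-(p_i-1)t,\quad \operatorname{Div}B=t(p_i-2+t^2).$$

For the last formula, note that $\sqrt{w\,e'Re}\;B$ has $\dot R=x\circ Re-2(e'x)xx'/w$, whose divergence is $(p_i+1)e'x-2e'x$. Differentiating the factor $(w\,e'Re)^{-1/2}$ contributes the further term $-t(1-t^2)$. The four formulas yield

$$\operatorname{Div}\Big\{(p_i+2)\,tB+\big(2t^3+(p_i-1)t\big)K\Big\}=p_i-1>0 .$$

Lemma 2.2(a) again contradicts admissibility. So $\phi_i$ is constant, and $\delta_i$ uses no other population. By the symmetry in Lemma 2.1, $i$ is isolated. ∎

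*Remark 2.1.* If the common factor in (1.2) is not almost everywhere constant, it depends on some $F_j$, and $j$ is joined to every other population. Such an estimator is thus inadmissible whenever $k\ge4$ or some population is unrestricted, however $\phi$ is chosen.

*Remark 2.2.* Let all populations be spherical. Give $\sigma_i$ the prior $d\sigma_i/\sigma_i$, and let $\mu_i\sim N(0,\sigma_i^2b(1-b)^{-1}I)$, where the common parameter $b\in(0,1)$ has any nondegenerate proper prior $G$. The generalized Bayes rule is (2.1) with

$$e^\ell=\int(1-b)^{p/2}\prod_i(1-bw_i)^{-N_i/2}\,dG(b).$$

For $i\ne j$, $\partial^2\ell/\partial w_i\partial w_j$ is the posterior covariance of two strictly increasing functions of $b$, so it is positive. The graph is complete, and the rule is inadmissible for every such $G$ when $k\ge4$. For $k=1$, the rules proved admissible in [13] are of this form.

*Remark 2.3.* The threshold is four because the fields (2.8) conserve one quantity in each component, namely that component's part of $\sum y_i-\ell$. This leaves as many free logarithmic scales as there are populations minus components. The Stein effect appears when this number reaches three, as it does for a location vector [4, 18].

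For the converse we need a criterion for admissibility. In it, all populations are spherical. Put $\eta_i=\sigma_i^{-2}$ and $\xi_i=\eta_i\mu_i$. The *transform* of a measure $\Pi$ is

$$\int\exp\Big\{\sum_i\big(\xi_i'x_i-\tfrac12\eta_iR_i\big)\Big\}\,d\Pi(\xi,\eta).$$

If $\Pi$ is carried by $\{\eta_i>0\text{ for all }i\}$, then $\nu$ times its transform is the marginal density of a prior, obtained by dividing $\Pi$ by the normalizing constant of the likelihood. Mixtures and products of transforms are transforms, and in a product the parameters $(\xi,\eta)$ add. For $\lambda,t>0$ we shall use

$$e^{-\lambda R_i},\qquad e^{-\lambda S_i},\qquad R_i^{-p_i/2}e^{tw_i}=(4\pi t)^{-p_i/2}\int e^{\xi_i'x_i-\|\xi_i\|^2R_i/(4t)}\,d\xi_i.\tag{2.10}$$

The first is the transform of a point mass at $\xi_i=0$, $\eta_i=2\lambda$. The second corresponds to $\xi_i\sim N(0,2\lambda I)$, $\eta_i=2\lambda$. In the third, $\eta_i=\|\xi_i\|^2/(2t)$.

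Write $\mathcal V_i=\nabla_{x_i}+2\delta_i\,\partial/\partial R_i$. This is a column of $p_i$ vector fields in the coordinates $(x,R)$.

**LEMMA 2.3.** *Let $Y=(Y_1,\dots,Y_k)$ and $D\ge1$ be statistics such that $Y_i-y_i$ and $D$ are smooth functions of $u$. Put $m=\exp(-\sum Y_i)$, and define the measure $\omega$ by $m\nu\,dx\,dS=\omega(du)\,dY$. Let $T_i$ be $R_i$ or $S_i$. Assume the following.*

(a) *Each component of $\mathcal V_i$, applied to $Y$, gives a vector in a fixed subspace $\mathcal H\subset\{y:\sum y_j=0\}$ of dimension one or two. Moreover,*
$$T_i\big(\|\mathcal V_iY\|^2+\|\mathcal V_i\log D\|^2\big)\le C/D,\qquad\int D^{-1}d\omega<\infty .$$

(b) *There are random variables $Z\in\mathbb R^k$, $J>0$ and $G_i>0$, with a joint law not depending on the data, such that $EJ^2$ and all moments of $Z$ are finite. For every bounded continuous $f>0$, the function $m_f=m\,Ef(Y+Z,D/J)$ is the transform of a measure on $\{\eta_i>0\text{ for all }i\}$, and*
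$$M_{f,i}:=-2\,\partial m_f/\partial R_i\ \ge\ T_i^{-1}m\,E\big[G_if(Y+Z,D/J)\big].$$

(c) *Whenever the corresponding prior is finite, $\delta$ has finite integrated risk under it.*

*Then every estimator whose risk is nowhere larger than that of $\delta$ equals $\delta$ almost everywhere. In particular, $\delta$ is admissible.*

*Proof.* Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$, and let $y^0$ and $y^1$ be the projections of $y$ on $\mathcal H$ and $\mathcal H^\perp$. For $0<\alpha\le\frac12$ and $a,b\ge1$, take $f(y,s)=f_0(y)\chi(s)$, where

$$f_0(y)=\langle y^1\rangle^{-2k}\langle y^0\rangle^{-\alpha}\langle y^0/a\rangle^{-4},\qquad \chi(s)=\frac b{b+s}.$$

The gradient of $f_0$ along $\mathcal H$ has length at most $f_0\kappa$, where $\kappa=\alpha\langle y^0\rangle^{-1}+4a^{-1}\langle y^0/a\rangle^{-1}$. Because $\dim\mathcal H\le2$,

$$\int f_0\kappa^2\,dy\le C(\alpha+a^{-\alpha}).\tag{2.11}$$

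Here and below, $C$ does not depend on $\alpha,a,b$.

Shifting $y$ by $Z$ changes $f_0$ and $f_0\kappa$ by at most a factor $(1+\|Z\|)^{2k+6}$ in either direction. Also, $\chi(D/J)/\chi(D)$ lies between $\min(1,J)$ and $1+J$, and $s\chi'(s)=-\chi(s)(1-\chi(s))$. By (a), $\mathcal V_im=0$. With $\bar m=m\,f_0(Y)\chi(D)$, we obtain

$$m_f\le C\bar m,\qquad M_{f,i}\ge\frac{\bar m}{CT_i},\qquad \|\mathcal V_im_f\|\le\frac{C\bar m\,\{\kappa(Y)+\kappa_b(D)\}}{\sqrt{T_iD}},\tag{2.12}$$

where

$$\kappa_b(D)=E\big[(1+\|Z\|)^{2k+6}(1+J)(1-\chi(D/J))\big].$$

The functions $\kappa_b$ are uniformly bounded and tend pointwise to zero as $b\to\infty$. Since $\chi(D)\le b/D$, the first bound in (2.12) shows that the prior is finite.

Let $\delta^f_i=\nabla_{x_i}m_f/M_{f,i}$ be the Bayes rule, and put $\|g\|_f^2=\sum_i\int\|g_i\|^2M_{f,i}\,\nu\,dx\,dS$. The integrated risk of any estimator $\tilde\delta$ is $\|\tilde\delta-\delta^f\|_f^2$ plus a constant, which is finite by (c). By (2.12),

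$$\|\delta-\delta^f\|_f^2=\sum_i\int\frac{\|\mathcal V_im_f\|^2}{M_{f,i}}\,\nu\,dx\,dS\le C\iint f_0\,(\kappa^2+\kappa_b^2)\,D^{-1}\,d\omega\,dY .$$

Let $b\to\infty$, then $a\to\infty$, then $\alpha\to0$. By dominated convergence and (2.11), the right side tends to zero.

If $\tilde\delta$ is as good as $\delta$, then $\|\tilde\delta-\delta\|_f\le2\|\delta-\delta^f\|_f$. By (2.12), all the weights $M_{f,i}$ exceed a fixed positive function. Hence $\tilde\delta=\delta$ almost everywhere. ∎

**THEOREM 2.2.** *Let $\Gamma$ be a graph on $\{1,\dots,k\}$ with at least $k-2$ components, in which all unrestricted populations are isolated. Put $a_i=\sum(3-w_i-w_j)^{-1}$, the sum being over the neighbors $j$ of $i$. Then*

$$\delta_i=\frac{2a_i}{N_i+2a_iw_i}\,X_i,\qquad i=1,\dots,k,$$

*is equivariant and admissible under the loss (1.1), and $\Gamma(\delta)=\Gamma$.*

*Proof.* Only admissibility needs proof. Suppose first that no vertex is isolated, so that all populations are spherical. The estimator is (2.1) with $\ell=-\sum\log(3-w_i-w_j)$, summed over the edges. We apply Lemma 2.3 with $D=J=1$, $T_i=R_i$ and

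$$Y_i=y_i+\tfrac12\sum_{j\text{ adjacent to }i}\log(3-w_i-w_j).$$

Let $\mathcal H$ consist of the vectors whose sum over each component of $\Gamma$ is zero. Its dimension is one or two. By (2.8), $\mathcal V_i$ annihilates the sum of the $Y_j$ over each component. Also, $R_i\|\mathcal V_iY\|^2$ is a bounded function of $u$, and $\omega$ is a multiple of the finite measure $e^\ell q\,du$. This proves (a).

For (b), attach a variable $\lambda_i>0$ to each vertex and a variable $t_e>0$ to each edge, and put $t_i=\sum_{e\ni i}t_e$. Up to a constant factor,

$$m=\int\prod_i\Big(e^{-\lambda_iR_i}\,R_i^{-p_i/2}e^{t_iw_i}\Big)\prod_i\lambda_i^{n_i/2-1}d\lambda_i\,\prod_ee^{-3t_e}dt_e .$$

The first product is a transform by (2.10). Normalize the integrand to a probability density in $(\lambda,t)$. Then $G_i=\lambda_iR_i$ and $G_e=t_e(3-w_i-w_j)$, $e=\{i,j\}$, are independent gamma variables whose laws do not depend on the data.

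Insert in the integral the factor $f(\tilde Y,1)$, where

$$\tilde Y_i=-\tfrac12N_i\log\lambda_i-\tfrac12\sum_{e\ni i}\log t_e .$$

This factor does not involve the data, so the integral remains a transform. Since $\tilde Y=Y+Z$, with $Z$ linear in the logarithms of the gamma variables, the integral equals $m_f$. The lower bound on $M_{f,i}$ follows from $\eta_i\ge2\lambda_i=2G_i/R_i$.

For (c), the risk is at most $C(1+\|\theta\|^2)$. In the mixture, $\|\theta_i\|^2=\|\xi_i\|^2/\eta_i\le2t_i\le2\sum_eG_e$. The integrated risk is therefore at most a constant times $\int f(y,1)\,dy$, which is proportional to the mass of the prior. So Lemma 2.3 applies.

Now allow isolated vertices $j$, for which $\delta_j=0$, and let $\tilde\delta$ be as good as $\delta$. For each such $j$ fix $\mu_j=0$ and $\Sigma_j=I$, and average the remaining components of $\tilde\delta$ over the data of these populations. By Jensen's inequality, the result dominates $\delta$ in the remaining problem, unless all the $\tilde\delta_j$ vanish and the remaining components do not depend on these data. The first part of the proof then gives $\tilde\delta=\delta$ almost everywhere. ∎

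The estimators of Theorem 2.2 are not minimax. The next theorem shows that three populations can also be combined admissibly by a minimax rule close in form to (1.2). A closed-form rule of a similar kind for one population appears in [13].

**THEOREM 2.3.** *Let $k=3$, let all three populations be spherical, and suppose that $N_i=n_i+p_i\ge7(p-2)$ for each $i$. If $p-2<\gamma\le1.04\,(p-2)$, then the equivariant estimator*

$$\delta_i=\Big[1-\frac{\gamma}{\sum_{j=1}^3N_j(1+F_j)-\gamma F_i}\Big]X_i,\qquad i=1,2,3,\tag{2.13}$$

*is admissible under the loss (1.1), and its risk is everywhere smaller than that of $X$.*

*Proof.* Put $N=\sum N_i$ and

$$c_i=\frac{N_i}N,\qquad D=1+\sum_ic_iF_i,\qquad \tau_i=\frac{c_iF_i}D,\qquad b_i=\frac{\gamma\tau_i}{N_i}.$$

Then $\sum\tau_i=1-1/D$ and $0\le b_i\le0.15$. Also $\delta_i=(1-\psi_i)x_i$, where $\psi_i=\gamma/\{ND(1-b_i)\}$.

*Domination.* By the normal and chi-square identities, the risk minus $p$ is $E\sum\Delta_i$, where

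$$\begin{aligned}\Delta_i&=-2p_i\psi_i+(n_i-2)F_i\psi_i^2-4F_i(1+F_i\psi_i)\frac{\partial\psi_i}{\partial F_i}\\&=\frac\gamma{ND}\Big\{\frac{n_ib_i(1-b_i)-2+4\tau_i-2b_i}{(1-b_i)^3}-\frac{2(p_i-1)}{1-b_i}\Big\}.\end{aligned}$$

All terms here are bounded. We have $n_ib_i\le\gamma\tau_i-b_i$. Omitting the index, we also have the identity

$$\begin{aligned}&(2p\tau-2)(1-b)^3-\big\{(\gamma\tau-b)(1-b)-2+4\tau-2b\big\}\\&\quad=(1-\tau)\,b\,(9-7b+2b^2)+\tau(1-b)\big\{2-7b+4b^2+2(p-3)(1-b)^2-\gamma\big\}.\end{aligned}$$

For $0\le b\le0.15$, both $2-7b+4b^2$ and $2(1-b)^2$ are at least $1.04$. So the right side is nonnegative, and $\Delta_i\le\gamma(2p\tau_i-2p_i)/(ND)$. Summing gives

$$\sum_i\Delta_i\le-\frac{2p\gamma}{ND^2}<0 .$$

The risk is therefore less than $p$. This also verifies condition (c) of Lemma 2.3.

*Condition (a).* Put $\beta=\gamma/2$, $T_i=S_i$ and $Y_i=\frac12N_i\log S_i+\frac13\beta\log D$. Then

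$$m=D^{-\beta}\prod_iS_i^{-N_i/2}.$$

In the coordinates $(x,S)$ we have $\mathcal V_i=\nabla_{x_i}-2\psi_ix_i\,\partial/\partial S_i$, so

$$\mathcal V_i\log S_i=-\frac{2\psi_ix_i}{S_i},\qquad \mathcal V_i\log D=\frac{N_i\psi_ix_i}{\beta S_i}.$$

Thus $\mathcal V_i\sum_jY_j=0$, and we take $\mathcal H=\{y\in\mathbb R^3:\sum y_j=0\}$. The bound in (a) follows from $F_i\psi_i^2\le C/D$. In the variables $x_i/\sqrt{S_i}$, the measure $\omega$ has density proportional to $D^{-\beta}$ on $\mathbb R^p$. So $\int D^{-1}d\omega<\infty$, because $\gamma+2>p$.

*Condition (b).* We use a determinantal representation of the second elementary symmetric polynomial in three variables. This device is used by Scott and Sokal [16] for a positivity problem of Szegő.

Let $s_i=S_i/R_i=1-w_i$, so that $D=\sum c_i/s_i$. Let $a_1,a_2,a_3$ be the vectors $(1,0)'$, $(0,1)'$, $(1,1)'$, the $i$th multiplied by $(c_1c_2c_3)^{1/4}c_i^{-1/2}$. The matrix $A=\sum s_ia_ia_i'$ has determinant

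$$|A|=c_1s_2s_3+c_2s_1s_3+c_3s_1s_2=D\,s_1s_2s_3 .$$

Let $\Xi$ range over the positive definite $2\times2$ matrices, and put $t_i=a_i'\Xi a_i$. Then $\sum t_i(w_i-1)=-\operatorname{tr}A\Xi$. The Wishart and gamma integrals give, up to a constant factor,

$$\begin{aligned}m=\int&\prod_i\Big(e^{-\lambda_iS_i}\,e^{-\lambda_i^*R_i}\,R_i^{-p_i/2}e^{t_i(w_i-1)}\Big)\\&\times|\Xi|^{\beta-3/2}\,d\Xi\,\prod_i\lambda_i^{N_i/2-\beta-1}(\lambda_i^*)^{\beta-p_i/2-1}\,d\lambda_i\,d\lambda_i^* .\end{aligned}$$

The integrals converge because $2\beta>p-2\ge p_i\ge1$ and $N_i/2-\beta>2$. The first product is a transform by (2.10).

Under the normalized integrand, $G_i=\lambda_iS_i$, $G_i^*=\lambda_i^*R_i$ and $G_0=|A||\Xi|$ are independent, and their laws do not depend on the data. The variables $G_i$ and $G_i^*$ are gamma, with shapes $N_i/2-\beta$ and $\beta-p_i/2$. The variable $G_0$ is a product of independent gamma variables with shapes $\beta$ and $\beta-\frac12$.

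Insert in the integral the factor $f(\tilde Y,\tilde D)$, where

$$\tilde D=|\Xi|^{-1}\prod_i\frac{\lambda_i}{\lambda_i^*},\qquad \tilde Y_i=-\tfrac12N_i\log\lambda_i+\tfrac13\beta\log\tilde D .$$

The result is again a transform. We have $\tilde D=D/J$ with $J=G_0\prod(G_i^*/G_i)$, and $\tilde Y=Y+Z$ with $Z$ linear in the logarithms of these variables. So this transform is $m_f$. All moments of $Z$ are finite, and $EJ^2<\infty$ because each $G_i$, $i\ge1$, has shape greater than two. Finally, $\eta_i\ge2\lambda_i=2G_i/S_i$. This proves (b), and Lemma 2.3 gives admissibility. ∎

We now return to the model of [10], in which no covariance matrix has any known structure.

**THEOREM 2.4.** *Suppose that every population is univariate or unrestricted, and that $p\ge3$. If an equivariant estimator is admissible and minimax under the loss (1.1), then $k=p=3$. Conversely, such an estimator exists when $k=p=3$ and all $n_i\ge6$.*

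*Proof.* The converse is a case of Theorem 2.3.

Let $\delta$ be equivariant, admissible and minimax. Its risk is a sum over the components of $\Gamma(\delta)$, and the terms depend on separate parameters. The supremum of each term is at least the total dimension of its component. So $\delta$ is minimax on each component.

For unrestricted $j$, Theorem 2.1(i) and the boundedness of the risk give $\delta_j=X_j$. On a component of one or two univariate populations, $X$ is admissible even when the variances are known [3, 18]. By strict convexity of the loss, $\delta$ equals $X$ there too.

If no component has three populations, it follows that $\delta=X$. But $X$ is inadmissible [10]. One can also see this from (2.5): the increment $g=-x/(1+\sum F_j)$ is of order $H=(1+\sum F_j)^{-1/2}$, and $\operatorname{Div}V_g\le-H^2$.

By Theorem 2.1, then, exactly one component consists of three univariate populations, and $\delta_j=X_j$ for every other population $j$. Suppose there is such a $j$. Choose $\Omega_0$ and $\zeta$ as in the proof of Theorem 2.1, but restricting only the three joined populations. Two of their edges give attainable fields $W_1,W_2$ and dual linear forms $z_1,z_2$, none of which involves population $j$. With $e$ the first unit vector of $\mathbb R^{p_j}$, put

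$$g_j=\frac{S_je}{\sqrt{e'S_je}},\qquad W_3=V_g,\qquad z_3=\frac{e'x_j}{\sqrt{e'S_je}},$$

where the other components of $g$ are zero.

Since $\delta_j=x_j$, the field $W_3$ leaves $S_j$ fixed. Hence $\operatorname{Div}W_3=0$ and $W_3z_3=1$, while $W_3$ annihilates $z_1$, $z_2$ and $\zeta$. When a point $P$ is moved to standard position by a lower triangular $A_j$ with positive diagonal, $g_j$ keeps its form and $z_3$ becomes $(z_3(P)+e'x_j)/\sqrt{e'S_je}$. So $g$ is tame and $z_3$ is of order $1+|z_3|$. Lemma 2.2(b) contradicts admissibility. There is therefore no further population, and $k=p=3$. ∎

*Remark 2.4.* Theorem 2.4 leaves open the case of three univariate populations with some $n_i\le5$. Theorems 2.1 and 2.2 have no such gap, but they classify the possible graphs rather than the individual estimators. A criterion for the admissibility of a given rule (2.1) with a permitted graph remains to be found.
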